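# A Square-Root Law for Re-identification under *Pk*-anonymous Post Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Pk*-anonymity limits an adversary's confidence in any single link between a person and a released record to $1/k$. We ask how many of the $n$ persons in a table can be re-identified together. For a $k$-anonymous table the answer can be $n/k$. We prove that for every *Pk*-anonymous post randomization (PRAM) mechanism, the expected number of correct links is below
$$\lambda=\sqrt{(n-1)/(k-1)},$$
with a Poisson-type tail. This holds for every released table and all background knowledge. We find the exact worst case of every factorial moment, and retention-replacement perturbation attains it.

We also find the exact worst case for an adversary who claims only $j$ links. The formula holds for $j\le n/2-\sqrt\lambda$ in general, and for all $j$ in the class of mechanisms with $(\ln\lambda)$-differential privacy. At $j=1$ it reduces to the formula of Ikarashi, Kikuchi, Chida and Takahashi. For shuffled $\varepsilon$-differentially private randomizers, our bound on the total given the output is $e^{\varepsilon}$, where single-person bounds give about $e^{2\varepsilon}$.

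## 1 Introduction

PRAM [2] protects microdata by passing each record independently through a transition probability matrix. To compare it with $k$-anonymization [3], Ikarashi et al. [1] introduced *Pk*-anonymity, under which no link between a person and a record has posterior probability above $1/k$. They proved that the two notions agree for deterministic algorithms, and they computed the exact $k$ of a PRAM mechanism.

Their worst case consists of one unusual person among $n-1$ identical persons. In a $k$-anonymous table, by contrast, everyone can be at risk $1/k$ at once. How many persons can be exposed at once under PRAM?

### 1.1 Motivations

An adversary who joins a release to an external database cares about the total number of correct links. Adding up the *Pk*-anonymity guarantee bounds its expectation by $n/k$. If this bound is far from the truth, then two releases with the same $k$ can offer very different protection.

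We want an answer with the same strength as *Pk*-anonymity itself. It should assume nothing about the distribution of the data, and it should hold for the table that was actually released, however unlikely that table was.

### 1.2 Contributions

**Counting Correct Links.** We determine the largest expected number of correct links over all *Pk*-anonymous PRAM mechanisms (Theorem 2). It is just below $\sqrt{(n-1)/(k-1)}$ when $k\ge2$ and $n$ is large. Consequently, against any one adversary, most persons have an anonymity level of order at least $\sqrt{n(k-1)}$. The proof shows that the distribution of the number of correct links is always a mixture of distributions produced by retention-replacement perturbation.

**Attacks with a Given Number of Links.** We determine the worst case for $j$ claimed links, in the ranges stated in the abstract (Theorem 3). For every $j$ and every $k\ge2$, we show that it is asymptotic, as $\lambda\to\infty$, to the solution $w\in(0,\lambda)$ of
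$$j=w\left(1+\frac{k-1}{(1-w/\lambda)^2}\right).$$

### 1.3 Related Work

**On Bounds for Every Output.** The closest result is Theorem 3 of [1], which treats one link. Su, Cheng and Wang [5, Theorem 11] showed that the position of one user's message is protected with parameter $2\varepsilon$ when $\varepsilon$-differentially private messages are shuffled. Summed over users, both results give about $e^{2\varepsilon}$ for large $n$. Meehan et al. [8] bound the probability of locating most of a group's messages under their own shuffling guarantee. These arguments compare permutations that differ by exchanges. Section 3.1 shows that the one-exchange bound of [1, 5] cannot improve on $n/k$.

**On Bounds Averaged over Outputs.** Su, Cheng and Wang [4] proved that a given user is re-identified with probability at most $e^\varepsilon/n$, on average over outputs. This gives a total of $e^\varepsilon$ on average. We obtain that total for every output, with the exact finite-$n$ value and all higher moments. Our hypothesis is also weaker: a *Pk*-anonymous mechanism can have $e^\varepsilon$ close to $\lambda^2$, and our bound is still $\lambda$. Other average-case bounds appear in [6, 7].

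**On Counting Links with Permanents.** The expected fraction of correct links is known as marketer risk [9]. Permanents were used in [10, 11] to measure anonymity against a given adversary. Our question is the extremal one over all adversaries and mechanisms. Barvinok [13] showed that weighted random permutations have few cycles when the weights are within a constant factor of each other.

Our proofs use two familiar devices, the exponential formula for cycles and the pairing of a cycle with its reverse. Lemma 4 also borrows the idea of subtracting a common component from the privacy blanket of Balle et al. [12].

### 1.4 Organization of Paper

Section 2 fixes the model. Section 3 proves the square-root law, and Section 4 treats attacks with $j$ links. Section 5 gives numerical values and Section 6 concludes. Two analytic proofs are in the appendices.

## 2 Preliminaries

### 2.1 Basic Settings

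We use the model of [1]. There are a set $\mathcal R$ of $n$ persons and a set $\mathcal R'$ of $n$ released records. A private table $\tau$ assigns a value to each person. PRAM independently changes each value $u$ to $v'$ with probability $A_{u,v'}$. An independent, uniformly random bijection $\Pi:\mathcal R\to\mathcal R'$ then places the results in the released table $\tau'$.

The corresponding random tables are $T$ and $T'$. Background knowledge is an arbitrary distribution of $T$. A mechanism is a *Pk*-anonymization if
$$\Pr[\Pi(r)=r'\mid T'=\tau']\le 1/k$$
for all background knowledge, all $r,r'$, and all $\tau'$ of positive probability.

### 2.2 Notation

Throughout, $k$ is real and $1<k<n$.

- $\lambda=\sqrt{(n-1)/(k-1)}$ and $a=\lambda-1>0$.
- $(F)_\ell=F(F-1)\cdots(F-\ell+1)$.
- $[x^j]G$ is the coefficient of $x^j$ in $G$.
- $\operatorname{per}M$ is the permanent of $M$.

### 2.3 *Pk*-anonymity on PRAM

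**Theorem 1** ([1, Theorem 3], with denominators cleared). *A PRAM mechanism is a Pk-anonymization if and only if*
$$A_{u,u'}A_{v,v'}\le\lambda^2A_{u,v'}A_{v,u'}\quad\text{for all }u,v,u',v'.\tag{1}$$

Under (1), each column of $A$ is either zero or positive, and we discard the zero columns. We call a positive matrix satisfying (1) *$\lambda$-bounded*. This property is preserved by transposing, and by deleting, repeating or rescaling rows and columns.

Put $M_{r,r'}=A_{\tau(r),\tau'(r')}$. Then $M$ is $\lambda$-bounded, and Bayes' rule gives
$$\Pr[\Pi=\pi\mid T=\tau,\,T'=\tau']=\frac{\prod_r M_{r,\pi(r)}}{\operatorname{per}M}.\tag{2}$$
Rescaling rows or columns of $M$ does not change (2). Given only $T'=\tau'$, the distribution of $\Pi$ is a mixture over $\tau$ of the distributions (2). It therefore suffices to prove upper bounds on expectations under (2).

### 2.4 Differential Privacy on PRAM

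The matrix $A$ is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if $A_{u,v'}\le e^\varepsilon A_{v,v'}$ for all $u,v,v'$. Such a matrix satisfies (1) with $\lambda=e^\varepsilon$.

Retention-replacement perturbation on $d$ values keeps a value with probability $\rho$ and otherwise draws a uniform one. We take $\rho=a/(a+d)$, so that each diagonal entry is $\lambda$ times each off-diagonal entry. This mechanism is $(\ln\lambda)$-DP and is a *Pk*-anonymization.

## 3 Number of Correct Links

### 3.1 Problem with Existing Arguments

*Pk*-anonymity alone gives nothing better than $n/k$. In a deterministic release with $n/k$ classes of size $k$, an adversary who knows the private table expects one correct link per class.

The proofs in [1, 5] use the fact that exchanging two records changes (2) by a factor of at most $\lambda^2$. This is also insufficient. The Ewens distribution $\Pr[\pi]\propto\lambda^{2\,\mathrm{cycles}(\pi)}$ has that property, and it fixes each point with probability $\lambda^2/(\lambda^2+n-1)=1/k$.

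Nor can we reduce to differential privacy. Consider the $d\times d$ matrix with $M_{u,v}=\lambda^2$ for $u\le v$ and $M_{u,v}=1$ otherwise. It is $\lambda$-bounded. The ratio
$$\frac{\prod_uM_{u,u}}{M_{1,d}\prod_{u<d}M_{u+1,u}}=\lambda^{2d-2}$$
is invariant under rescaling, so every rescaling has two entries in ratio at least $\lambda^{2-2/d}$. Normalizing the rows thus gives a *Pk*-anonymization with $e^\varepsilon\ge\lambda^{2-2/d}$.

### 3.2 Definition of Attacks

**Definition 1** (attacks). An *attack* is a set $S\subseteq\mathcal R$ of targets and a map $g:S\to\mathcal R'$, both chosen after seeing $\tau'$. Its number of correct links is
$$F=|\{r\in S:\Pi(r)=g(r)\}|.$$
It is a *$j$-matching* if $|S|=j$ and $g$ is injective.

Randomized attacks are mixtures of these, so our upper bounds cover them too.

**Definition 2** (standard instance). The *standard $(j,t)$-instance* uses the retention-replacement perturbation of Section 2.4 on at least $j+t$ values. The $j$ targets have distinct values, and the other $t$ persons share one further value. The released table has the same multiset of values as the private table. The adversary knows the private table and links each target to the record with that target's value.

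To describe this instance, define
$$H(x)=\lambda+\frac{x}{1-x}=a+\frac1{1-x},\qquad G_t(x,y)=\frac{e^{(\lambda y-1)x}}{1-x}\,H(x)^t,$$
$$z(j,t)=[x^j]G_t(x,1),\qquad \mu(j,t)=\lambda\,\frac{z(j-1,t)}{z(j,t)}.$$
We set $z(j,t)=0$ for $j<0$ and $\mu(j,t)=0$ for $j\le0$. Since $z(j,t)-z(j-1,t)=[x^j]e^{ax}H(x)^t>0$, we have $\mu(j,t)<\lambda$.

Let $Q_{j,t}$ be the distribution with probability generating function $[x^j]G_t(x,y)/z(j,t)$. Lemma 1 will show that it is the distribution of $F$ in the standard instance. Differentiating at $y=1$ shows that its $\ell$-th factorial moment is
$$\lambda^\ell\,\frac{z(j-\ell,t)}{z(j,t)}=\prod_{i=0}^{\ell-1}\mu(j-i,t).\tag{3}$$

### 3.3 The Square-Root Law

**Theorem 2** (square-root law). *Let a PRAM mechanism be a Pk-anonymization. For all background knowledge, every released table $\tau'$, every attack and every $\ell\ge1$,*
$$\mathbb E[(F)_\ell\mid T'=\tau']\le\prod_{i=0}^{\ell-1}\mu(n-i,0)<\lambda^\ell.$$
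*In particular,*
$$\mathbb E[F\mid T'=\tau']\le\lambda\,\frac{\sum_{u=0}^{n-1}a^u/u!}{\sum_{u=0}^{n}a^u/u!}<\sqrt{\frac{n-1}{k-1}}.$$
*The standard $(n,0)$-instance attains the first inequality for all $\ell$ at once.*

The attack need not be injective, so the adversary may choose the likeliest record separately for each person. For $k\ge2$ we have $a<\sqrt n$, so the exact maximum of the mean is at least $\lambda(1-(e/\sqrt n)^n)$.

*(Proof of Theorem 2)*
We use three lemmas. The first and third are stated in the generality needed in Section 4.

**Lemma 1.** *Let $\Pi$ follow (2) for a $\lambda$-bounded $n\times n$ matrix $M$. Let $g$ be a $j$-matching and put $t=n-j$. Then the distribution of $F$ is a mixture of the distributions $Q_{j',t-s}$ with $0\le s\le t$ and $0\le j'\le j-s$. In the standard $(j,t)$-instance it is $Q_{j,t}$.*

**Lemma 2.** *For $M$ as in Lemma 1 and any map $g:\mathcal R\to\mathcal R'$, the distribution of $F$ is a mixture of $Q_{0,0},\dots,Q_{n,0}$.*

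**Lemma 3.** *Let $j\ge1$ and $t\ge0$.*

*(a) $\mu(j-1,t)\le\mu(j,t)$.*

*(b) $\mu(j-1,t-1)\le\mu(j,t)$ if $t-j\ge2\sqrt\lambda$.*

*(c) $\mu(j,t)/j$ is nonincreasing in $j$.*

The idea of Lemma 1 is to compare whole cycles. A single entry of $M$ can be much smaller than in the standard instance, but a cycle and its reverse cannot be lighter on average. Lemma 3 is proved in Appendix A.

*(Proof of Lemma 1)*
For $i\in S$, give column $g(i)$ the name $i$, and rescale row $i$ so that $M_{ii}=\lambda$. Let $D$ and $D'$ be the other $t$ rows and the other $t$ columns. Since $M$ is $\lambda$-bounded,
$$M_{pi}M_{iq}\ge M_{pq}/\lambda\quad\text{for every row }p,\text{ column }q\text{ and }i\in S.\tag{4}$$
In particular, $M_{ii'}M_{i'i}\ge1$ for $i,i'\in S$.

We work with commuting variables $x_i$, $i\in S$, subject to $x_i^2=0$. Put $x^U=\prod_{i\in U}x_i$ and $X=\sum_ix_i$. Write $K\succeq0$ if all coefficients of $K$ are nonnegative. Since $X$ is nilpotent, it can be substituted into any power series $G$, and
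$$[x^U]\,G(X)=|U|!\;[x^{|U|}]\,G(x).\tag{5}$$
Define the sums over cycles and paths by
$$C=\sum_{m\ge2}\frac1m\sum_{i_1,\dots,i_m\in S}M_{i_1i_2}\cdots M_{i_mi_1}\,x_{i_1}\cdots x_{i_m},$$
$$h_{pq}=M_{pq}+\sum_{m\ge1}\ \sum_{i_1,\dots,i_m\in S}M_{pi_1}M_{i_1i_2}\cdots M_{i_mq}\,x_{i_1}\cdots x_{i_m}.$$

Following a bijection $\pi$ from a row $p\in D$ gives a path through $S$ that ends at a column $\beta(p)\in D'$. These paths are disjoint, so $\beta:D\to D'$ is a bijection. The rest of $S$ splits into cycles, and $F$ counts the cycles of length one. Conversely, every such collection of paths and cycles covering $S$ determines one $\pi$. Hence
$$\sum_\pi y^{F(\pi)}\prod_rM_{r,\pi(r)}=[x^S]\ e^{\lambda yX+C}\sum_\beta\prod_{p\in D}h_{p,\beta(p)}.\tag{6}$$

Reversing $(i_1,\dots,i_m)$ preserves its monomial. We may therefore replace each weight in $C$ and $h_{pq}$ by the average of that weight and the reversed weight. This average is at least their geometric mean.

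For a cycle, the product of the two weights is a product of terms $M_{ii'}M_{i'i}$, so it is at least $1$. For a path, (4) shows that the product is
$$(M_{pi_1}M_{i_1q})(M_{pi_m}M_{i_mq})\prod_{b=1}^{m-1}M_{i_bi_{b+1}}M_{i_{b+1}i_b}\ \ge\ (M_{pq}/\lambda)^2.$$
It follows that
$$C=\sum_{m\ge2}\frac{X^m}{m}+B,\qquad h_{pq}=\frac{M_{pq}}{\lambda}H(X)+B_{pq},\tag{7}$$
where $B\succeq0$ and $B_{pq}\succeq0$ have no constant term. In particular,
$$e^{\lambda yX+C}=G_0(X,y)\,e^B.\tag{8}$$

Expand the product in (6), and group the terms by the number $s$ of factors $B_{pq}$ chosen. The right side of (6) becomes
$$[x^S]\sum_{s=0}^tG_{t-s}(X,y)K_s.$$
Here $K_s\succeq0$ does not involve $y$, and its monomials have degree at least $s$. By (5), this is a nonnegative combination of the polynomials $[x^{j'}]G_{t-s}(x,y)$ with $j'\le j-s$. Dividing by its value at $y=1$ gives the claimed mixture.

In the standard instance, $M$ equals $\lambda$ at the entries $(i,i)$ and on $D\times D'$, and equals $1$ elsewhere. Then $B=0$ and $B_{pq}=0$ for $(p,q)\in D\times D'$, so $F$ has distribution $Q_{j,t}$. □ (Lemma 1)

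*(Proof of Lemma 2)*
We use induction on $n$. If $g$ is a bijection, as it must be when $n=1$, apply Lemma 1 with $t=0$.

Otherwise some column $q$ is outside the image of $g$. Condition on $\Pi^{-1}(q)=p$. The link claimed for $p$ is then wrong. The rest of $\Pi$ follows (2) for $M$ with row $p$ and column $q$ deleted, and $g$ maps the remaining rows into the remaining columns. The induction hypothesis applies for each $p$. □ (Lemma 2)

Extending an attack to all of $\mathcal R$ can only increase $F$. The upper bound now follows from Lemma 2, Equation (3) and Lemma 3(a). The formula for the mean follows from $z(m,0)=\sum_{u\le m}a^u/u!$. Lemma 1 gives the case of equality. □

**Corollary 1** (tail). *Under the assumptions of Theorem 2, for every $c\ge\lambda$,*
$$\Pr[F\ge c\mid T'=\tau']\le e^{-\lambda}(e\lambda/c)^c.$$

*(Proof)* For $y\ge1$ we have $\mathbb E\,y^F=\sum_\ell(y-1)^\ell\,\mathbb E(F)_\ell/\ell!\le e^{\lambda(y-1)}$. Apply Markov's inequality with $y=c/\lambda$. □

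**Corollary 2** (anonymity of most persons). *Fix the background knowledge and $\tau'$, and let $1/k_r=\max_{r'}\Pr[\Pi(r)=r'\mid T'=\tau']$. Then $\sum_r1/k_r<\lambda$. Hence, for every $\eta>0$, fewer than $\eta n$ persons have $k_r\le\eta\sqrt{n(k-1)}$.*

*(Proof)* Apply Theorem 2 to the attack that links each person to a likeliest record. The number of persons in question is then less than $\lambda\eta\sqrt{n(k-1)}<\eta n$. □

The exposed persons in Corollary 2 may differ from one adversary to another.

By transposing $M$, Theorem 2 also covers attacks that name a person for each record. If the true records of some fixed persons are disclosed, the rest of $\Pi$ is governed by a submatrix of $M$. The expected number of further correct links is thus still below $\lambda$.

## 4 Attacks with a Given Number of Links

An adversary who wants precision will claim few links. Since
$$\mu(1,n-1)=\frac{1}{1+(n-1)/\lambda^2}=\frac1k,$$
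Theorem 1 says that the standard instance is the worst case for $j=1$. Theorem 2 says the same for $j=n$. We now treat the values in between.

**Theorem 3** ($j$ links). *Let a PRAM mechanism be a Pk-anonymization, and assume one of the following:*

*(i) $j\le n/2-\sqrt\lambda$;*

*(ii) the matrix $A$ is $(\ln\lambda)$-DP, and $j\le n$ is arbitrary.*

*Then for all background knowledge, every $\tau'$, every $j$-matching and every $\ell\ge1$,*
$$\mathbb E[(F)_\ell\mid T'=\tau']\le\prod_{i=0}^{\ell-1}\mu(j-i,n-j).$$
*The standard $(j,n-j)$-instance attains equality for all $\ell$.*

Taking $\ell=1$ shows that the worst-case mean is $\mu(j,n-j)$. Taking $\ell=j$ shows that the largest probability that all $j$ links are correct is $\lambda^n/(j!\,z(j,n-j))$. Case (ii) applies to any $\varepsilon$-DP matrix with $\varepsilon>0$, by setting $k=1+(n-1)e^{-2\varepsilon}$.

*(Proof of Theorem 3)*
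Put $t=n-j$. In case (i) we have $t-j\ge2\sqrt\lambda$. Consider a component $Q_{j',t-s}$ in Lemma 1. For every $i\ge0$,
$$\mu(j'-i,t-s)\le\mu(j-s-i,t-s)\le\mu(j-i,t).$$
The first inequality is Lemma 3(a). The second is trivial if $j-s-i\le0$, and otherwise follows from $s$ applications of Lemma 3(b). Equation (3) now gives the bound.

In case (ii), we show that the components with $s>0$ can be avoided.

**Lemma 4.** *In Lemma 1, suppose that any two entries in a column of $M$ are within a factor $\lambda$. Then the distribution of $F$ is a mixture of $Q_{0,t},\dots,Q_{j,t}$.*

*(Proof of Lemma 4)*
Rescale the columns so that all entries lie in $[1,\lambda]$. Then rescale the rows in $S$ so that $M_{ii}=\lambda$. All entries are still at least $1$, and those in rows of $D$ are at most $\lambda$.

Fix $q\in D'$ and write $h_p=h_{pq}$ for every row $p$. Separating the first step of a path gives
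$$h_p=M_{pq}+\sum_{i\in S}M_{pi}x_ih_i.$$
Let $f=1+\sum_ix_ih_i$ and $b_p=h_p-f$. Then
$$b_p=(M_{pq}-1)+\sum_i(M_{pi}-1)x_ih_i\succeq0,\qquad N:=(1-X)f=1+\sum_ix_ib_i\succeq0.$$
For $p\in D$, put
$$X_p=\sum_i(M_{pi}-1)x_i,\qquad N_p=(M_{pq}-1)+\sum_i(M_{pi}-1)x_ib_i.$$
Since row $p$ has entries in $[1,\lambda]$, we have $X_p\succeq0$, $N_p\succeq0$ and $N-N_p/a\succeq0$. Substituting $h_i=f+b_i$ into $b_p$ gives
$$h_p=(1+X_p)f+N_p=\frac{N_p}{a}\,H(X)+\frac{(1+X_p)N-N_p/a}{1-X}.$$
Moreover, $1/(1-X)=H(X)/(\lambda-aX)$ and $1/(\lambda-aX)\succeq0$. Thus $h_{pq}=H(X)K_{pq}$ for some $K_{pq}\succeq0$.

By (8), the right side of (6) is therefore $[x^S]G_t(X,y)K$, where $K\succeq0$ does not involve $y$. Equation (5) gives the mixture. □ (Lemma 4)

Case (ii) follows from Lemma 4, Equation (3) and Lemma 3(a). In both cases, Lemma 1 gives equality for the standard instance. □

Let $W(j)$ be the supremum of $\mathbb E[F\mid T'=\tau']$ over all *Pk*-anonymous PRAM mechanisms, background knowledge, released tables and $j$-matchings. The next corollary, proved in Appendix B, describes it for every $j$.

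**Corollary 3** (limit curve). *Let $w(j)\in(0,\lambda)$ be the solution of*
$$j=w\left(1+\frac{k-1}{(1-w/\lambda)^2}\right).\tag{9}$$
*Then $W(j)/w(j)\to1$ as $\lambda\to\infty$, uniformly over $k\ge2$ and $1\le j\le n$.*

So precision close to $1/k$ is possible only while the expected number of correct links is small compared with $\lambda$. At $\lambda/2$ correct links, the best precision has fallen to about $1/(4k-3)$.

## 5 Numerical Examples

Table 1 evaluates Theorem 2 and Corollary 1 at $n=2{,}458{,}285$, the size of the census table used in [1]. The entries are upper bounds for every *Pk*-anonymous PRAM mechanism, with any number of attributes.

**Table 1.** Bounds on the number of correct links, rounded up.

| $k$ | Mean, from $n/k$ | Mean, from Theorem 2 | $c$ with $\Pr[F\ge c]<10^{-7}$ |
|---|---|---|---|
| 2 | 1,229,143 | 1,568 | 1,800 |
| 10 | 245,829 | 523 | 660 |
| 100 | 24,583 | 158 | 240 |

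## 6 Conclusions

PRAM and $k$-anonymization with the same $k$ give the same guarantee for one link. Their worst-case totals differ: about $\sqrt{n/(k-1)}$ for PRAM, and $n/k$ for $k$-anonymization. We proved:

- the exact worst case of every factorial moment of the total under PRAM;
- the exact worst case for $j$ links when $j\le n/2-\sqrt\lambda$, and for all $j$ under differential privacy;
- an asymptotic formula that covers every $j$.

For $n/2-\sqrt\lambda<j<n$ without differential privacy, we have determined $W(j)$ only asymptotically. Whether $W(j)=\mu(j,n-j)$ in that range remains open. We also have not treated adversaries who receive feedback between guesses.

## Appendix A. Proof of Lemma 3

Put $\omega(m,t)=\sum_v\binom mv\binom tv\lambda^{-v}$ for $m\ge0$, and $\omega(-1,t)=0$. Expanding $H^t=(\lambda+x/(1-x))^t$ gives
$$z(j,t)=\lambda^t\sum_{u=0}^j\frac{a^u}{u!}\,\omega(j-u,t).$$
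The distribution on $u$ proportional to these summands has mean $a\mu(j,t)/\lambda$.

Replacing $(j,t)$ by $(j-1,t')$ multiplies the weight of $u$ by $\omega(m-1,t')/\omega(m,t)$, where $m=j-u$. Reweighting by a nonincreasing function of $u$ cannot increase the mean. So for (a) and (b), it suffices to show that this ratio is nondecreasing on $0\le m\le j$, with $t'=t$ and $t'=t-1$ respectively.

**(a)** We have $\omega(m,t)=[y^t](1+y)^m(\lambda^{-1}+y)^t$. For $m\ge1$, let $\kappa_v$ be the coefficients of the real-rooted polynomial $(1+y)^{m-1}(\lambda^{-1}+y)^t$. Then
$$\omega(m,t)^2-\omega(m-1,t)\,\omega(m+1,t)=\kappa_{t-1}^2-\kappa_t\kappa_{t-2},$$
which is nonnegative by Newton's inequalities.

**(b)** Let $\varphi_m=\omega(m-1,t-1)/\omega(m,t)$, so that $\varphi_0=0$. Let $Y$ have distribution $p(v)\propto\binom mv\binom tv\lambda^{-v}$, with mean $\nu=\nu_m$ and variance $\sigma^2$. We take $m\ge1$ and note that $\nu_0=0$.

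Summing $\lambda(v+1)^2p(v+1)=(m-v)(t-v)p(v)$ over $v$ gives $\lambda\,\mathbb EY^2=\mathbb E[(m-Y)(t-Y)]$. The right side equals $mt\varphi_m$. With $\psi_m=(m+t)\nu/(mt)$, we obtain
$$a(\nu^2+\sigma^2)=mt-(m+t)\nu,\qquad \varphi_m=\frac{\lambda(\nu^2+\sigma^2)}{mt}=\frac\lambda a(1-\psi_m).\tag{10}$$

Reweighting $p(v)$ by $m-v$ gives the distribution for $m-1$. Hence
$$\nu_{m-1}=\nu-\frac{\sigma^2}{m-\nu}.\tag{11}$$
For $m\ge2$, Equations (10) and (11) show that $\varphi_{m-1}\le\varphi_m$ is equivalent to
$$\sigma^2\le\frac{t\,\nu(m-\nu)}{m(m+t-1)}.\tag{12}$$
For $m=1$, the variable $Y$ is Bernoulli and (12) holds with equality. By induction, it remains to show that (12) implies $\varphi_m\le\varphi_{m+1}$ for $1\le m<j$.

Eliminating $\sigma^2$ from (10) and (11) gives $\nu_m=m(t+a\nu_{m-1})/(\lambda m+t+a\nu_{m-1})$. Using this at $m+1$ yields
$$\varphi_{m+1}=\frac{\lambda(m+1)(t-\nu)}{t\,(\lambda(m+1)+t+a\nu)}.$$
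Thus $\varphi_m\le\varphi_{m+1}$ is equivalent to
$$(\nu^2+\sigma^2)\bigl(m+t+1+a(m+1+\nu)\bigr)\le m(m+1)(t-\nu).$$
By the first identity in (10), this simplifies to
$$\sigma^2\le\frac{\nu(t-\nu)}{m+t+1}.\tag{13}$$

Put $L=t-m+1$, so that $0<L\le m+t$. Cross-multiplying shows that the right side of (12) is at most that of (13) exactly when $2mt\le\nu(m+t)L$, that is, when $\psi_m\ge2/L$.

To verify this condition, note that (12) gives $\sigma^2\le\nu$. By (10) and $4mt\le(m+t)^2$,
$$1=\psi_m+\frac{a(\nu^2+\sigma^2)}{mt}\le\psi_m+\frac{a\psi_m^2}{4}+\frac{a\psi_m}{m+t}.$$
If $\psi_m<2/L$, then $1<2/L+3a/L^2$, so $(t-m)^2<1+3a<4\lambda$. This contradicts $t-m>t-j\ge2\sqrt\lambda$. Hence (13) holds.

**(c)** Expand $H^t=(a+1/(1-x))^t$ and use $(1-x)^{-v-1}=\int_0^\infty e^{sx-s}s^v/v!\,ds$. This gives
$$j!\,z(j,t)=\int_0^\infty(s+a)^j\,e^{-s}\sum_{v=0}^t\binom tv a^{t-v}\frac{s^v}{v!}\,ds.$$
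By the Cauchy–Schwarz inequality, $Z_j=j!\,z(j,t)$ is log-convex in $j$. Therefore $\mu(j,t)/j=\lambda Z_{j-1}/Z_j$ is nonincreasing. □

## Appendix B. Proof of Corollary 3

Take any sequence of parameters with $\lambda\to\infty$ and $k\ge2$, so that $n>\lambda^2$. It suffices to find a subsequence along which $W(j)/w(j)\to1$. Equation (9) gives $j\le2\lambda(k-1)/(1-w/\lambda)^2$, and hence
$$\frac{j}{\lambda(k-1)}\to\infty\quad\text{implies}\quad w(j)\sim\lambda.\tag{14}$$

**The case $j\le n/\sqrt\lambda$.** Put $t=n-j$ and $\mu=\mu(j,t)$. Then $t/\lambda^2\sim k-1$, and eventually $W(j)=\mu$ by Theorem 3(i). Pass to a subsequence with $\mu/\lambda\to\xi\in[0,1]$.

Let $\gamma=a/\lambda$. The logarithmic derivative of $G_t(x,1)$ is $a+\sum_{m\ge1}(1+t(1-\gamma^m))x^{m-1}$. Comparing coefficients of $x^{j-1}$ in the derivative of $G_t(x,1)$, and dividing by $\lambda z(j-1,t)$, gives
$$\frac j\mu=\gamma+\sum_{m\ge1}\left(\frac1\lambda+\frac{t}{\lambda^2}\sum_{b=0}^{m-1}\gamma^b\right)\zeta_m,\qquad \zeta_m=\prod_{i=1}^{m-1}\frac{\mu(j-i,t)}{\lambda}.\tag{15}$$
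By Lemma 3(a) and (c), $(1-i/j)\mu\le\mu(j-i,t)\le\mu$. If $\xi>0$, then $j\ge\mu\to\infty$. So for any $\xi$ we have $\zeta_m\le(\mu/\lambda)^{m-1}$, and $\zeta_m\to\xi^{m-1}$ for each fixed $m$.

If $\xi<1$, dominated convergence in (15) gives $j\sim\mu P(\mu)$, where $P(w)=1+(k-1)/(1-w/\lambda)^2$. Also $j=wP(w)$ for $w=w(j)$. Since $P$ is increasing, $\mu/w$ lies between $1$ and $\mu P(\mu)/(wP(w))$. Hence $\mu/w\to1$.

If $\xi=1$, Fatou's lemma in (15) gives $j/(\mu(k-1))\to\infty$. By (14), $w(j)\sim\lambda\sim\mu$.

**The case $j>n/\sqrt\lambda$.** Let $j_0=\lfloor n/\sqrt\lambda\rfloor$. Then $j_0/(\lambda(k-1))\sim\sqrt\lambda$, so (14) and the first case give $W(j_0)\sim w(j_0)\sim\lambda$. The function $w$ is increasing, and $W$ is nondecreasing because a matching can be extended. Both are below $\lambda$, by definition and by Theorem 2 respectively. Hence $W(j)\sim w(j)\sim\lambda$. □
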